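# The effect of discarding negative eigenvalues in long run covariance estimation with stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for the mean of a functional time series requires an estimate of the long run covariance operator. Estimators based on higher order or flat-top weight functions have small bias, but they have negative eigenvalues, which are routinely replaced by zeros. We determine how much is discarded in this way. Let $T$ be the sample size, $h$ the bandwidth, and $\lambda_j$ the eigenvalues of the long run covariance. For a class of nonlinear time series, we show that the discarded part is always negligible in $L^2[0,1]^2$, so that the asymptotically optimal bandwidth is unchanged. Its trace, however, is $o_P((h/T)^{1/2})$ if and only if $\lambda_j=o(j^{-3/2})$. For regularly varying eigenvalues, the trace is asymptotic to an explicit constant times $\sum_{j>T/h}\lambda_j$, also when a plug-in bandwidth is used. Estimated critical values are shifted by this amount, and for sufficiently rough curves they converge more slowly than those based on the Bartlett weight function. A trace preserving correction removes the effect.

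## 1. Introduction

Curves recorded in sequence, such as daily pollution profiles or intraday volatility paths, are usually serially dependent. The variability of their sample mean is then described by the long run covariance operator $C$. Many tests have weighted chi-square limits whose weights are the eigenvalues of $C$, and so calibrating them requires a nonnegative definite estimate of this operator. Background may be found in Hörmann and Kokoszka (2010) and Horváth, Kokoszka and Reeder (2013).

In finite dimensions there are two standard ways to obtain such an estimate. One may use a weight function that guarantees positivity, as in Newey and West (1987) and Andrews (1991), which limits its order to two. Alternatively, one may use a higher order weight function and replace negative eigenvalues by zeros, as in Politis (2011). We call the latter operation *clipping*. If the target is a nonsingular matrix, then with probability tending to one there is nothing to clip.

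Lag window and smoothed periodogram estimators for functional data were developed by Horváth, Kokoszka and Reeder (2013) and Panaretos and Tavakoli (2013), and flat-top versions by Horváth, Rice and Whipple (2016). Here the eigenvalues of $C$ accumulate at zero, and the finite dimensional argument fails. Berkes, Horváth and Rice (2016) leave positivity corrections for future work. Rice and Shang (2017) cite the unknown effect of clipping as one reason to develop their plug-in bandwidth for finite order weight functions. The strongest subsequent result that we know of is due to Zhu and Politis (2020), who show that clipping cannot increase the Hilbert–Schmidt error, and hence preserves higher order accuracy in that norm.

In this paper we ask a question that their inequality leaves untouched: *what is the sum of the negative eigenvalues?* Clipping adds the absolute value of this sum to the trace, and hence to the mean of the estimated null distribution. We find its asymptotic size, including the constant when the eigenvalues vary regularly, and give a necessary and sufficient condition for it to be negligible. It turns out that clipping has no first order effect at all in Hilbert–Schmidt norm, while it can make critical values converge arbitrarily slowly.

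The negative eigenvalues arise among principal components with index of order $T/h$, where the estimator behaves like a large random matrix. We adapt the resolvent method of Marchenko and Pastur (1967), Silverstein and Bai (1995) and Bai and Zhou (2008) to this setting. Related limit laws were obtained by Deitmar (2024) for the nonnegative Daniell estimator with high dimensional linear processes, and by Fan and Johnstone (2019) for indefinite variance component estimators. Sample covariance operators of independent observations with trace class covariance are treated by Cheng and Montanari (2024) and Cheng (2026). Our problem combines signed weights, nonlinear dependence and a spectrum that is unbounded after rescaling.

Section 2 contains the assumptions and main results. Section 3 gives examples and a practical recommendation, and Section 4 contains the proofs.

## 2. Statement of the problem and main results

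Let $\{X_t\}$ be a stationary sequence in $H=L^2[0,1]$, with autocovariance operators $\gamma_\ell$ and long run covariance $C=\sum_\ell\gamma_\ell$. We write $x\otimes y=\langle y,\cdot\rangle x$, $\preceq$ for the order on self-adjoint operators, and $\|\cdot\|_r$ for the Schatten norms. Thus $\|\cdot\|_1$ is the trace norm, $\|\cdot\|_2$ is the $L^2[0,1]^2$ norm of the kernel, and $\|\cdot\|_\infty$ is the operator norm. The lag window estimator is

$$
\hat C=\hat C_h=\frac1T\sum_{s,t=1}^T W\Big(\frac{s-t}{h}\Big)(X_s-\bar X)\otimes(X_t-\bar X).
$$

Decompose it into positive and negative parts, $\hat C=\hat C^+-\hat C^-$. The clipped estimator is $\hat C^+$.

**Assumption 2.1.** $W$ is even and continuous, vanishes outside $[-1,1]$, and satisfies $W(0)=1$. For some $\sigma>1$,

$$K(\omega):=\int W(x)e^{-2\pi i\omega x}dx=O(|\omega|^{-\sigma}).$$

The bandwidth is nonrandom, $h\to\infty$, and $N:=T/h\to\infty$.

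This covers the Bartlett, Parzen, Tukey–Hanning and trapezoidal flat-top weight functions. Put

$$\kappa_0=\int\max\{-K(\omega),0\}\,d\omega .$$

If $\kappa_0=0$, then $\hat C\succeq0$. We have $\kappa_0>0$ for the Tukey–Hanning function. The same is true of every $W$ of order greater than two, since such a function cannot be a characteristic function.

**Assumption 2.2.** $X_t=\mathfrak f(\epsilon_t,\epsilon_{t-1},\ldots)$ for a measurable $\mathfrak f$ and iid $\epsilon_t$, and $E\|X_0\|^2<\infty$. Let $X_{0,m}$ be obtained from $X_0$ by replacing $\epsilon_j$, $j\le -m$, with independent copies. There are $p>4$ and numbers $\theta_m$ with $\sum m\theta_m<\infty$ such that

$$\|\langle X_0-X_{0,m},v\rangle\|_{L^p}\le\theta_m\langle\gamma_0v,v\rangle^{1/2}\qquad\text{for all }v\in H,\ m\ge0 .$$

By the Cauchy–Schwarz inequality, this implies

$$|\langle\gamma_\ell v,w\rangle|\le\theta_{|\ell|}\langle\gamma_0v,v\rangle^{1/2}\langle\gamma_0w,w\rangle^{1/2},\tag{2.1}$$

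so the series defining $C$ converges in trace norm.

**Assumption 2.3.** $C$ has infinite rank, and $C\succeq c_0\gamma_0$ for some $c_0>0$.

Assumption 2.2 is $L^p$-$m$-approximability imposed in each direction, relative to the variance in that direction. In this respect it is stronger than the norm condition of Rice and Shang (2017). We use it because the question concerns directions of very small variance. It requires neither linearity nor independent principal component scores. Assumption 2.3 excludes directions in which the series is overdifferenced.

Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be the positive eigenvalues of $C$, and put $\tau(x)=\sum_{j>x}\lambda_j$. Our first result places no condition on their decay.

**Theorem 2.1.** *Suppose Assumptions 2.1–2.3 hold.*

*(i) For $1\le r<1+p/4$,*

$$E\|\hat C^-\|_r^r=O\Big(\sum_{j\le N}\lambda_j^r(j/N)^{p/4}+N^{1-r}\tau(N)^r\Big).$$

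*In particular, $E\|\hat C^-\|_2^2=o(h/T)$.*

*(ii) For every $\varepsilon>0$ there is $R<\infty$ such that*

$$\liminf_{T\to\infty}P\{\operatorname{tr}\hat C^-\ge(\kappa_0-\varepsilon)\tau(RN)\}\ge1-\varepsilon .$$

*(iii) If $\kappa_0>0$ and $N(T+1)/N(T)$ is bounded, then*

$$(T/h)^{1/2}\operatorname{tr}\hat C^-\xrightarrow{P}0\quad\text{if and only if}\quad\lambda_j=o(j^{-3/2}).$$

By (i), $\hat C^+$ and $\hat C$ have the same asymptotic mean squared normed error, the same asymptotically optimal bandwidth, and the same limit distribution in $L^2[0,1]^2$. By (ii), if $\kappa_0>0$, then clipping is nevertheless needed with probability tending to one.

For regularly varying eigenvalues we can identify the constant. Define

$$g(\delta)=\int\frac{K(\omega)}{1+\delta K(\omega)}d\omega,\qquad\psi(\delta)=\delta g(\delta),\qquad c_a=\frac{\pi/a}{\sin(\pi/a)},$$

and, for $a>1$,

$$\kappa(a,W)=-\frac{(a-1)c_a^a}{2\pi i}\int_{\delta_0-i\infty}^{\delta_0+i\infty}\frac{\psi'(\delta)}{\delta\,\psi(\delta)^{a-1}}\,d\delta .\tag{2.2}$$

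Powers and logarithms are principal throughout. We show below that the integral converges absolutely and has the same value for all sufficiently small $\delta_0>0$.

**Theorem 2.2.** *Suppose Assumptions 2.1–2.3 hold, and $\lambda_j$ is regularly varying with index $-a$, where $1<a<1+p/4$. Then*

$$\frac{\operatorname{tr}\hat C_h^-}{\sum_{j>T/h}\lambda_j}\longrightarrow\kappa(a,W)\quad\text{in }L^1,$$

*and $\kappa(a,W)>0$ if and only if $\kappa_0>0$. If $\hat h$ is any random bandwidth with $\hat h/h\to1$ in probability, then the convergence holds in probability with $\hat C_{\hat h}^-$ in the numerator.*

The constant depends on the process only through $a$. The last assertion applies to the plug-in bandwidth of Rice and Shang (2017) under their consistency conditions. The proof also identifies the limit of the whole spectrum of $\hat C$ at the scale $\lambda_{\lfloor N\rfloor}$; see Lemmas 4.4 and 4.5.

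We now turn to inference. For a trace class operator $S\succeq0$, let $q_\alpha(S)$ be the $1-\alpha$ quantile of $\sum_j\lambda_j(S)\xi_j^2$, where the $\xi_j$ are iid standard normal. Then $q_\alpha(C)$ is the asymptotic critical value of $T\|\bar X-EX_0\|^2$. Write

$$\beta_T=\sum_{\ell\ge1}|1-W(\ell/h)|\theta_\ell,\qquad\rho_T=N^{-1/2}+\beta_T$$

for the usual bounds on the bias and on the total error.

We compare clipping with the following *trace preserving correction*:

1. Compute the eigenvalues $\hat\lambda_j$ and eigenfunctions $\hat v_j$ of $\hat C$.
2. Find $\vartheta\ge0$ such that $\sum_j(\hat\lambda_j-\vartheta)^+=\operatorname{tr}\hat C$.
3. Set $\tilde C=\sum_j(\hat\lambda_j-\vartheta)^+\hat v_j\otimes\hat v_j$.

If $\operatorname{tr}\hat C\le0$, set $\tilde C=0$. This device is known in density estimation (Gajek, 1986; Glad, Hjort and Ushakov, 2003) and in quantum state estimation (Smolin, Gambetta and Smith, 2012).

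**Theorem 2.3.** *Under Assumptions 2.1–2.3, for each $\alpha\in(0,1)$,*

$$q_\alpha(\hat C^+)=q_\alpha(C)+\operatorname{tr}\hat C^-+O_P(\rho_T),\qquad q_\alpha(\tilde C)=q_\alpha(C)+O_P(\rho_T).$$

*Moreover, $\|\tilde C-\hat C\|_2=o_P(\rho_T)$.*

Since $\tau$ can decrease arbitrarily slowly, Theorems 2.1(ii) and 2.3 show that no rate of convergence is guaranteed for $q_\alpha(\hat C^+)$ when $\kappa_0>0$, even with independent Gaussian curves.

## 3. Examples and practical implications

### 3.1. Models

Let $\Gamma\succeq0$ be trace class with infinite rank. Let the $\epsilon_t$ be iid, each being a sequence of independent standardized coordinates with uniformly bounded $p$th moments. Assumptions 2.2 and 2.3 hold for

$$X_t=\sum_{k\ge0}\Gamma^{1/2}B_k\epsilon_{t-k}$$

whenever $\sum k^2\|B_k\|_\infty<\infty$ and $\sum B_k$ is invertible. Indeed, $\gamma_0$ and $C$ are both bounded above and below by multiples of $\Gamma$, and one may take $\theta_m$ proportional to $\sum_{k\ge m}\|B_k\|_\infty$. The assumptions also hold for iid Gaussian curves multiplied by a nonzero scalar volatility that depends on past innovations and has geometrically decaying $L^p$ approximation errors.

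For moving averages and autoregressions with scalar coefficients, such as those simulated by Rice and Shang (2017), $C$ is a multiple of the innovation covariance. Fractional Brownian innovations with Hurst index $\mathsf H$ give $\lambda_j\sim cj^{-a}$ with $a=2\mathsf H+1$ (Bronski, 2003).

### 3.2. Consequences

Suppose that $\lambda_j\sim cj^{-a}$ and $\kappa_0>0$. Suppose also that $\beta_T=O(N^{-1/2})$. This holds for a weight function of order $q$ at the optimal rate $h\asymp T^{1/(2q+1)}$, provided $\sum m^q\theta_m<\infty$.

- If $a>3/2$, as for Brownian innovations, clipping has no first order effect on the trace.
- If $a=3/2$, clipping adds the asymptotic bias $2c\,\kappa(3/2,W)$ to $N^{1/2}(\operatorname{tr}\hat C-\operatorname{tr}C)$.
- If $a<3/2$, clipping is the leading source of error in the critical value:
$$N^{a-1}\{q_\alpha(\hat C^+)-q_\alpha(C)\}\xrightarrow{P}\frac{c\,\kappa(a,W)}{a-1}>0 .$$
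- If $a\le4/3$, this error is of larger order than $T^{-1/3}$ for every such weight function and bandwidth. The Bartlett estimator with $h\asymp T^{1/3}$ has error $O_P(T^{-1/3})$, and is therefore more accurate.

The two thresholds correspond to $\mathsf H=1/4$ and $\mathsf H=1/6$. Values near $0.1$ have been reported for log-volatility (Gatheral, Jaisson and Rosenbaum, 2018). These comparisons are asymptotic, and we have not studied the sample sizes at which they take effect.

*Recommendation.* With a higher order weight function, select the bandwidth as for the uncorrected estimator, and use $\tilde C$ in place of $\hat C^+$. This requires no further tuning parameter.

## 4. Proofs

The letter $c$ denotes positive constants that may depend on $W$, the law of the process and fixed exponents. Other dependence is shown by subscripts, and inequalities are asserted for all large $T$.

We take $EX_0=0$. By Assumption 2.3, we may replace $H$ by the closed span of the eigenfunctions $v_j$ associated with the $\lambda_j$. Let $P_x$ be the projection onto the span of $\{v_j:j\le x\}$, and let $P_x^\perp=I-P_x$. For a bounded operator $F$ and a random element $U$, put

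$$|v|_C=\langle Cv,v\rangle^{1/2},\qquad d_F=\operatorname{tr}(FCF^*),\qquad[U]=\sup_{v\ne0}\frac{\|\langle U,v\rangle\|_{L^p}}{|v|_C}.$$

Expanding $\|FU\|^2$ in a basis and applying Minkowski's inequality gives

$$(E\|FU\|^p)^{1/p}\le[U]\,d_F^{1/2}.\tag{4.1}$$

Let $\mathbf X:\mathbb R^T\to H$ have columns $X_t$, and let $A=(W((s-t)/h))_{s,t\le T}$. Then $\hat C=T^{-1}\mathbf XA_0\mathbf X^*$, where $A_0=(I-\Pi)A(I-\Pi)$ and $\Pi$ projects onto constant vectors. Fourier inversion writes each submatrix of $A$ as an integral of rank one matrices. Thus, for finite $\mathcal I,\mathcal I'\subset\mathbb Z$,

$$\big\|(W((s-t)/h))_{s\in\mathcal I,t\in\mathcal I'}\big\|_1\le(|\mathcal I||\mathcal I'|)^{1/2}\textstyle\int|K|.\tag{4.2}$$

In particular, $\|A_0\|_1\le\|A\|_1\le cT$. Also, $\|A-A_0\|_1\le2\|A\|_\infty\le ch$.

For self-adjoint trace class $S$,

$$\operatorname{tr}S^-=\max_{0\preceq Q\preceq I}\{-\operatorname{tr}(SQ)\}.\tag{4.3}$$

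Hence $S\mapsto\operatorname{tr}S^-$ is convex, decreasing, and 1-Lipschitz in trace norm.

Finally, let $X_t^{(m)}=E[X_t\mid\epsilon_t,\ldots,\epsilon_{t-m+1}]$, with $X_t^{(0)}=0$ and $X_t^{(\infty)}=X_t$.

**Lemma 4.1.** *(i) For real numbers $w_t$ and $0\le m<m'\le\infty$,*

$$\Big[\sum_tw_t(X_t^{(m')}-X_t^{(m)})\Big]\le c\Big(\sum_tw_t^2\Big)^{1/2}\sum_{m\le k<m'}\theta_k .$$

*(ii) For a symmetric matrix $A'$, the $L^{p/2}$ norm of $\|F\mathbf XA'\mathbf X^*F^*\|_1$ is at most $c\|A'\|_1d_F$.*

*(iii) $\pm(E\hat C-C)\preceq c(\beta_T+N^{-1})C$, and $\beta_T\to0$.*

*(iv) For $x,y>0$, $E\sum_j\min(|\hat\lambda_j|,y)\le2xy+c\tau(x)$.*

*Proof.* For (i) we use a standard martingale decomposition; compare Wu (2005). For fixed $k$, the variables $\langle X_t^{(k+1)}-X_t^{(k)},v\rangle$ are reverse martingale differences with respect to $\sigma(\epsilon_s:s\ge t-k)$. By Jensen's inequality, their $L^p$ norms are at most $c\theta_k|v|_C$. Apply Burkholder's inequality and sum over $k$.

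For (ii), diagonalize $A'$ and use (i) and (4.1).

For (iii), note that $T^{-1}E\mathbf XA\mathbf X^*=\sum_\ell(1-|\ell|/T)W(\ell/h)\gamma_\ell$ and use (2.1). The effect of centering is bounded by (ii) with $A'=A-A_0$ and $F$ of rank one. Dominated convergence gives $\beta_T\to0$.

For (iv), $\hat C-P_x^\perp\hat CP_x^\perp$ has rank at most $2x$. By Weyl's inequality for singular values, the sum is at most $2xy+\|P_x^\perp\hat CP_x^\perp\|_1$. Now apply (ii). ∎

We use the noncommutative Rosenthal inequality of Junge and Xu (2008). It states that for $k\ge2$ and independent centered random operators $\Xi_b$,

$$\Big(E\Big\|\sum\Xi_b\Big\|_k^k\Big)^{1/k}\le c_k\Big\{\Big\|\Big(\sum E\Xi_b\Xi_b^*\Big)^{1/2}\Big\|_k+\Big\|\Big(\sum E\Xi_b^*\Xi_b\Big)^{1/2}\Big\|_k+\Big(\sum E\|\Xi_b\|_k^k\Big)^{1/k}\Big\}.$$

**Lemma 4.2.** *Let $\Sigma=FCF^*$ and $\Delta=F(\hat C-E\hat C)F^*$. For $2\le k\le p/2$,*

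$$E\|\Delta\|_k^k\le c\{(d_F/N)^{k/2}\operatorname{tr}\Sigma^{k/2}+N(d_F/N)^k\},\qquad E(\operatorname{tr}\Delta)^2\le cd_F^2/N .$$

*Proof.* By Lemma 4.1(ii), we may replace $A_0$ by $A$. Partition $\mathbb Z$ into intervals $\mathcal I_b$ of length $n=\lceil h\rceil$. The matrix $A$ connects only equal or adjacent intervals. For such pairs, write

$$W((s-t)/h)=\int K(\omega)\cos(2\pi\omega(s-t)/h)\,d\omega$$

and expand the cosine. By Minkowski's inequality, it suffices to bound the centered version of

$$N^{-1}\sum_bFU_b\otimes FU_{b+i},\qquad U_b=h^{-1/2}\sum_{t\in\mathcal I_b\cap[1,T]}w_tX_t,$$

uniformly over $|w_t|\le1$ and $i\in\{-1,0,1\}$.

Write $U_b=\sum_{r\ge1}U_b^r$, where $U_b^r$ is formed from $X_t^{(rn)}-X_t^{((r-1)n)}$. Then

$$[U_b^r]\le\alpha_r:=c\sum_{(r-1)n\le m<rn}\theta_m,\qquad\sum_rr\alpha_r\le c.$$

Fix $r,s$, and let $\Xi_b$ be the centered version of $FU_b^r\otimes FU_{b+i}^s$. It depends on the innovations in at most $r+s+2$ consecutive intervals. The $\Xi_b$ therefore split into $r+s+2$ families, each consisting of $O(N)$ independent terms. By (4.1) and the Cauchy–Schwarz inequality,

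$$E\Xi_b\Xi_b^*,\ E\Xi_b^*\Xi_b\preceq\alpha_r^2\alpha_s^2d_F\Sigma,\qquad(E\|\Xi_b\|_1^k)^{1/k}\le2\alpha_r\alpha_sd_F .$$

Rosenthal's inequality bounds the norm of the sum over each family by

$$c\alpha_r\alpha_s\{(Nd_F)^{1/2}\|\Sigma^{1/2}\|_k+N^{1/k}d_F\}.$$

The trace of this sum has standard deviation at most $c\alpha_r\alpha_sN^{1/2}d_F$. Both assertions follow, since $\sum_{r,s}(r+s+2)\alpha_r\alpha_s\le c$. ∎

We next approximate $\hat C$ by a sum of independent operators of bounded rank. Fix an integer $L\ge3$, and put

$$n=\lceil Lh\rceil,\qquad B=\lfloor T/n\rfloor,\qquad m=\lfloor h^{1/4}\rfloor .$$

Then $B/N\to1/L$. Let $f_k$, $|k|\le L^2$, be the orthonormal vectors in $\mathbb R^n$ given by $f_0(t)=n^{-1/2}$ and, for $k>0$,

$$f_k(t)=(2/n)^{1/2}\cos(2\pi kt/n),\qquad f_{-k}(t)=(2/n)^{1/2}\sin(2\pi kt/n).$$

Let $Y_b$ be the operator with columns

$$y_{bk}=\sum_{t=m+1}^nf_k(t)X^{(m)}_{(b-1)n+t},\qquad|k|\le L^2 .$$

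Then $Y_1,\ldots,Y_B$ are iid, and $[y_{bk}]\le c$. Define

$$D=\operatorname{diag}(K(k/L))_{|k|\le L^2},\qquad\bar C=N^{-1}\sum_{b=1}^BY_bDY_b^* .$$

**Lemma 4.3.** *There are positive numbers $\varepsilon_L\to0$ such that, for fixed $L$ and uniformly over bounded operators $F$,*

$$E\|F(\hat C-\bar C)F^*\|_1\le(\varepsilon_L+o(1))d_F,\tag{4.4}$$

$$\big\|\langle Fy_{1l},y_{1k}\rangle-1_{k=l}\operatorname{tr}(CF)\big\|_{L^2}\le c\|C^{1/2}FC^{1/2}\|_2+o(1)\|C^{1/2}FC^{1/2}\|_1 .\tag{4.5}$$

*Proof.* Delete all entries of $A$ outside its first $B$ diagonal blocks of size $n$, and complete each block to a circulant matrix. This changes $O(B)$ submatrices with sides at most $h$, and one with sides at most $n$. By (4.2), the change has trace norm at most $cT/L+o(T)$.

By Poisson summation, the circulant has entries

$$\sum_{j\in\mathbb Z}W\Big(\frac{s-t+jn}h\Big)=\frac hn\sum_{k\in\mathbb Z}K(kh/n)e^{2\pi ik(s-t)/n}.$$

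The $k$th term on the right has trace norm $h|K(kh/n)|$. Drop the terms with $|k|>L^2$, and replace $K(kh/n)$ by $K(k/L)$ in the others. Over all blocks, this costs at most $cTL^{1-\sigma}+o(T)$. Each block is now $h\sum_kK(k/L)f_kf_k^\top$.

Lemma 4.1(ii) thus gives (4.4), with $\varepsilon_L=c(L^{-1}+L^{1-\sigma})$ and with $y^\circ_{bk}=\sum_{t=1}^nf_k(t)X_{(b-1)n+t}$ in place of $y_{bk}$. By Lemma 4.1(i),

$$[y_{bk}-y_{bk}^\circ]\le c\Big(\sum_{j\ge m}\theta_j+(m/n)^{1/2}\Big)\to0,$$

and (4.4) follows from (4.1).

For each lag $\ell$, the sum of $f_k(t)f_l(t+\ell)$ over $1\le t,t+\ell\le n$ is bounded by one and tends to $1_{k=l}$. Hence (2.1) and the preceding display give

$$E\langle y_{1k},v\rangle\langle y_{1l},w\rangle=1_{k=l}\langle Cv,w\rangle+o(1)|v|_C|w|_C,$$

uniformly in $v,w$. By $m$-dependence, every joint fourth cumulant of variables $\langle y_{1k},v\rangle$ with $|v|_C=1$ is $O(m^3/n)=o(1)$.

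By Fatou's lemma, it suffices to prove (4.5) when $F=P_xFP_x$ for some $x$. Take a singular value decomposition $C^{1/2}FC^{1/2}=\sum_js_ju_j\otimes w_j$. Then

$$\langle Fy_{1l},y_{1k}\rangle=\sum_js_j\langle y_{1k},C^{-1/2}u_j\rangle\langle y_{1l},C^{-1/2}w_j\rangle .$$

The mean is $1_{k=l}\operatorname{tr}(CF)+o(1)\sum s_j$. The variance is

$$\sum_{i,j}s_is_j\{1_{i=j}+1_{k=l}\langle u_i,w_j\rangle\langle w_i,u_j\rangle+o(1)\}\le2\sum_js_j^2+o(1)\Big(\sum_js_j\Big)^2.$$

This proves (4.5). ∎

*Proof of Theorem 2.1.* (i) Let $\mathcal N(\mu)$ be the number of eigenvalues of $\hat C$ below $-\mu$. We count them by the Birman–Schwinger argument. By Lemma 4.1(iii), $E\hat C\succeq C/2$. On the span of the corresponding eigenvectors, therefore,

$$\langle(\hat C-E\hat C)v,v\rangle\le-\tfrac12\langle(C+\mu I)v,v\rangle .$$

With $F=(C+\mu I)^{-1/2}$, the operator $\Delta$ of Lemma 4.2 thus has at least $\mathcal N(\mu)$ eigenvalues not exceeding $-1/2$.

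Put $\chi=1+p/4$, $\mu_0=\tau(N)/N$ and $f(y)=\#\{j\le N:\lambda_j>y\}$. For $\mu\ge\mu_0$,

$$d_F=\sum_j\frac{\lambda_j}{\lambda_j+\mu}\le\frac1\mu\int_0^\mu f(y)dy+\frac{\tau(N)}\mu\le2N .$$

Since $\|\Sigma\|_\infty\le1$, Lemma 4.2 with $k=p/2$ gives $E\mathcal N(\mu)\le cN^{1-\chi}d_F^\chi$. For $r<\chi$, Hardy's inequality gives

$$\int_0^\infty\Big(\frac1\mu\int_0^\mu f\Big)^\chi\mu^{r-1}d\mu\le c\int_0^\infty f(\mu)^\chi\mu^{r-1}d\mu\le c\sum_{j\le N}\lambda_j^rj^{\chi-1}.$$

Also, $\int_{\mu_0}^\infty(\tau(N)/\mu)^\chi\mu^{r-1}d\mu\le cN^\chi\mu_0^r$. Insert these bounds, and Lemma 4.1(iv) with $x=N$ and $y=\mu_0$, into

$$\|\hat C^-\|_r^r\le\mu_0^{r-1}\sum_j\min(|\hat\lambda_j|,\mu_0)+r\int_{\mu_0}^\infty\mu^{r-1}\mathcal N(\mu)d\mu .$$

This proves the stated bound. For $r=2$ it is $o(1/N)$, because $\lambda_j=o(1/j)$, $\tau(N)\to0$ and $p>4$.

(ii) Fix $L$ and $R\ge2L^2+1$, and let $J=\lceil RN\rceil$. For $i\ge1$, put

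$$F_i=C^{-1/2}(P_{iJ}-P_{(i-1)J}),\qquad\zeta_i=J^{-1}\operatorname{tr}(F_i\hat CF_i)^- .$$

Let $Q_i$ project onto the negative spectral subspace of $F_i\hat CF_i$. Since $0\preceq\sum_i\lambda_{iJ}F_iQ_iF_i\preceq I$, (4.3) gives

$$\operatorname{tr}\hat C^-\ge\sum_iJ\lambda_{iJ}\zeta_i,\qquad\text{where}\quad\sum_iJ\lambda_{iJ}\ge\tau(RN).\tag{4.6}$$

Regard $V=J^{-1/2}F_i(Y_1,\ldots,Y_B)$ as a matrix with $J$ rows. It has at most $J$ columns. By (4.5), the diagonal blocks of $V^\top V-I$ tend to zero in $L^2$, uniformly in $i$. By independence, each remaining entry has second moment at most $c/J$. Thus

$$E\|V^\top V-I\|_2^2\le c_LN(R^{-1}+o(1)).$$

The polar decomposition provides $U$ with $U^\top U=I$ and $\|V-U\|_2\le\|V^\top V-I\|_2$. Let $D'$ be block diagonal with $B$ copies of $D$. The Cauchy–Schwarz inequality gives

$$E\|VD'V^\top-UD'U^\top\|_1\le c_LN(R^{-1/2}+o(1)).$$

Now $J^{-1}F_i\bar CF_i=N^{-1}VD'V^\top$ and $\operatorname{tr}(UD'U^\top)^-=B\operatorname{tr}D^-$. Using (4.4), we obtain

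$$\sup_iE|\zeta_i-L^{-1}\operatorname{tr}D^-|\le\varepsilon_L+c_LR^{-1/2}+o(1).$$

The Riemann sum $L^{-1}\operatorname{tr}D^-$ tends to $\kappa_0$. Choosing $L$ and then $R$ large, we get $\sup_iE|\zeta_i-\kappa_0|\le\varepsilon^2$ for large $T$. Apply Markov's inequality to the weighted average of the $\zeta_i$ in (4.6).

(iii) Sufficiency follows from (i) with $r=1$. Conversely, if $N^{1/2}\operatorname{tr}\hat C^-\to0$ in probability, then (ii) gives $N^{1/2}\tau(RN)\to0$ for some $R$. As $\tau$ is monotone and successive values of $N$ have bounded ratios, $\tau(x)=o(x^{-1/2})$. It remains to note that $\lambda_{2j}\le\tau(j)/j$. ∎

In the next two lemmas, $\lambda_j$ is regularly varying with index $-a<-1$. Write $\lambda_N=\lambda_{\lfloor N\rfloor}$. By Karamata's theorem,

$$\tau(\eta N)/(N\lambda_N)\to\eta^{1-a}/(a-1),\qquad\eta>0.\tag{4.7}$$

Let $\nu_T$ be the measure on $\mathbb R\setminus\{0\}$ that gives mass $1/N$ to each nonzero eigenvalue of $\hat C/\lambda_N$. Lemma 4.1(iv), applied at index $y^{-1/a}N$ and level $y\lambda_N$, shows that

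$$\limsup_TE\int\min(|x|,y)\,\nu_T(dx)\le cy^{1-1/a},\qquad y>0.\tag{4.8}$$

Letting $y\to0$ and $y\to\infty$, we see that the measures $\min(1,|x|)E\nu_T(dx)$ are bounded and tight on $\mathbb R\setminus\{0\}$. Let $\min(1,|x|)\nu(dx)$ be a subsequential weak limit. Then $\nu$ also obeys the bound in (4.8). For $s$ in the upper half plane $\mathbb C^+$, put

$$M_T(s)=\int\frac{sx}{1+sx}\nu_T(dx),\qquad M(s)=\int\frac{sx}{1+sx}\nu(dx).$$

**Lemma 4.4.** *Along the subsequence, $M_T(s)\to M(s)$ in $L^1$. We have $M(s)\notin(-\infty,0]$, and the analytic function $\delta(s)=c_a^asM(s)^{1-a}$ satisfies $M(s)=\psi(\delta(s))$ and*

$$\arg\delta(s)=\arg s+(1-a)\arg M(s)\in\Big[\frac{\arg s}a,\ \pi-\frac{\pi-\arg s}a\Big].\tag{4.9}$$

*Proof.* We first show that $\nu\ne0$. Take $j=\lceil\varepsilon N\rceil$ and $F=C^{-1/2}P_j$. Then $F(E\hat C)F\succeq\frac34P_j$, and Lemma 4.2 gives $E\|\Delta\|_2^2\le cj^2/N$. The expected number of eigenvalues of $F\hat CF$ that are at least $1/2$ is therefore at least $j-cj^2/N$, which exceeds $j/2$ for small $\varepsilon$. The operator $\hat C$ has at least as many eigenvalues that are at least $\lambda_j/2$. Hence $\nu\ne0$. It follows that $\operatorname{Im}(M(s)/s)<0$, so $M(s)\ne0$.

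*Truncation.* Fix $s$ and $L$. Put $z=-1/s\in\mathbb C^+$, $\eta=\varepsilon_L^{1/a}$ and $F=\lambda_N^{-1/2}P_{\eta N}^\perp$. Working in the complexification of $H$, define

$$\Sigma=FCF,\qquad Z_b=FY_b,\qquad S=N^{-1}\sum_bZ_bDZ_b^*,\qquad G=(S-z)^{-1}.$$

Then $\|\Sigma\|_\infty=O(1)$ and $\operatorname{tr}\Sigma=O(N)$.

By the resolvent identity, a self-adjoint perturbation of $S$ changes $\operatorname{tr}(GS)$ by at most $c_s$ times the smaller of its rank and its trace norm. The operators $\hat C/\lambda_N$ and $F\hat CF$ differ in rank at most $2\eta N$. Hence (4.4) and (4.7) give

$$\limsup_TE|M_T(s)-N^{-1}\operatorname{tr}(GS)|\le c_s(\eta+\varepsilon_L\eta^{1-a})=2c_s\eta .\tag{4.10}$$

Deleting or resampling one block changes $G$ by an operator of bounded rank and norm. By the Efron–Stein inequality, $N^{-1}\operatorname{tr}(GS)$ has variance $O(1/N)$. So does $N^{-1}\operatorname{tr}(\Sigma JG)$ for nonrandom operators $J$ with $\|J\|_\infty=O(1)$. Since $L$ is arbitrary, (4.10) proves the $L^1$ convergence.

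*The equation for fixed $L$.* Pass to a further subsequence along which $N^{-1}E\operatorname{tr}(\Sigma G)\to\delta_L$. Then $\operatorname{Im}\delta_L\ge0$. Let $G_1$ be the resolvent with the first block deleted. Apply (4.5), conditionally on $G_1$, to real and imaginary parts. With the variance bound above, this gives

$$N^{-1}Z_1^*JG_1Z_1-N^{-1}E\operatorname{tr}(\Sigma JG)\,I\xrightarrow{P}0 .$$

In particular, $Q:=N^{-1}Z_1^*G_1Z_1\to\delta_LI$ in probability. The resolvent identity yields

$$GZ_1=G_1Z_1(I+DQ)^{-1},\qquad(I+DQ)^{-1}=I-N^{-1}DZ_1^*GZ_1 .$$

The last matrix is bounded in probability, so $I+\delta_LD$ is invertible. Set

$$g_L=L^{-1}\operatorname{tr}\{D(I+\delta_LD)^{-1}\},$$

and note that $\operatorname{Im}g_L\le0$. The matrices $N^{-1}Z_1^*JGZ_1$ are bounded in $L^2$ by (4.1), so we may pass to expectations:

$$N^{-1}E\operatorname{tr}(JGS)=\frac BN\,E\operatorname{tr}(N^{-1}DZ_1^*JGZ_1)=g_LN^{-1}E\operatorname{tr}(\Sigma JG)+o(1).\tag{4.11}$$

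Taking $J=I$ and using (4.10), we obtain $|g_L\delta_L-M(s)|\le c_s\eta$.

Next let $J_0=(g_L\Sigma-z)^{-1}$, whose norm is at most $1/\operatorname{Im}z$. We have $G-J_0=G(g_L\Sigma-S)J_0$. Thus (4.11) with $J=J_0\Sigma$ shows that $N^{-1}E\operatorname{tr}\{\Sigma(G-J_0)\}\to0$. Regular variation and dominated convergence then give

$$g_L\delta_L=\lim_T\frac{g_L}N\operatorname{tr}(\Sigma J_0)=\int_\eta^\infty\frac{u_L}{u_L+x^a}dx,\qquad u_L=sg_L .$$

*The limit $L\to\infty$.* The point $u_L$ lies in the closed sector $\arg s-\pi\le\arg u\le\arg s$, on which the integrand is bounded by $c_s$. The integral over $(0,\infty)$ equals $c_au_L^{1/a}$. Therefore $c_au_L^{1/a}\to M(s)\ne0$, and

$$(\arg s-\pi)/a\le\arg M(s)\le(\arg s)/a .$$

This implies (4.9). It also implies that $\delta_L=s(g_L\delta_L)/u_L\to\delta(s)\in\mathbb C^+$. The Riemann sums $g_L$ consequently tend to $g(\delta(s))$, and so $M(s)=\psi(\delta(s))$. ∎

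**Lemma 4.5.** *The measure $\nu$ depends only on $a$ and $W$, its support is bounded below, and*

$$(a-1)\int x^-\nu(dx)=\kappa(a,W).$$

*Proof.* For $\delta\in\mathbb C^+$,

$$\operatorname{Im}g(\delta)=-\operatorname{Im}\delta\int\frac{K^2}{|1+\delta K|^2}<0,\qquad|g'(\delta)|\le\frac{|\operatorname{Im}g(\delta)|}{\operatorname{Im}\delta}.$$

Thus $\psi(\delta)\notin(-\infty,0]$. In the sector $\mathcal S=\{\pi/(2a)\le\arg\delta\le\pi-\pi/(2a)\}$, we also obtain

$$c^{-1}\min(1,|\delta|^2)\le|\psi(\delta)|\le c|\delta|,\qquad|\delta\psi'(\delta)|\le c|\psi(\delta)|.\tag{4.12}$$

The integrand of (2.2) is therefore analytic in $\mathbb C^+$, and is $O(|\delta|^{-\min(a,2)})$ at infinity in $\mathcal S$. Near zero, $g$ is analytic and real on the real axis, with $g(0)=1$. Hence the integrand extends analytically across a small interval $(0,\delta_1)$.

By (4.9), $\delta(it)\in\mathcal S$ for $t>0$. As $t\downarrow0$ we have $M(it)\to0$, so $\delta(it)\to0$ by (4.12). For small $t$, the equations of Lemma 4.4 at $s=it$ can thus be written as

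$$\phi(\delta(s))=c_as^{1/a},\qquad\phi(\delta)=\delta g(\delta)^{1-1/a}.$$

Since $\phi'(0)=1$, the function $\phi$ has an analytic inverse near zero. By the identity theorem, for all small $s\in\mathbb C^+$,

$$\delta(s)=\phi^{-1}(c_as^{1/a}),\qquad M(s)=\psi\big(\phi^{-1}(c_as^{1/a})\big).\tag{4.13}$$

This determines $M$ on $\mathbb C^+$. As $M(-1/z)=\int x(x-z)^{-1}\nu(dx)$, Stieltjes inversion determines $\nu$. Moreover, (4.13) extends analytically, with real values, to small $s>0$. Hence $\nu$ vanishes on a half line $(-\infty,-x_0)$.

To compute $\int x^-\nu(dx)$, define on $\mathbb C^+$

$$\Lambda(s)=\int x\Big\{\log\Big(1+\frac1{sx}\Big)-\frac1{1+sx}\Big\}\nu(dx),\qquad\Phi(\delta)=\int_\delta^{\delta+i\infty}\frac{\psi'(w)}{w\,\psi(w)^{a-1}}dw .$$

The first integral converges by (4.8). By Lemma 4.4,

$$\Lambda'(s)=-\frac{M'(s)}s=c_a^a\frac d{ds}\Phi(\delta(s)).$$

At $s=it$, the expression in braces has modulus at most $\frac12\log(1+(tx)^{-2})$. Therefore $\Lambda(it)\to0$ as $t\to\infty$. Also,

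$$c_a^at=|\delta(it)|\,|\psi(\delta(it))|^{a-1}\le c|\delta(it)|^a,$$

so $\delta(it)\to\infty$ in $\mathcal S$ and $\Phi(\delta(it))\to0$. It follows that $\Lambda(s)=c_a^a\Phi(\delta(s))$.

Let $s$ tend to a small $s_0>0$. The imaginary part of the logarithm tends to $0$ for $x>0$, and to $\pi$ for $-x_0\le x<0$. By dominated convergence,

$$-\pi\int x^-\nu(dx)=c_a^a\operatorname{Im}\Phi(\delta_0),\qquad\delta_0=\phi^{-1}(c_as_0^{1/a}).$$

Every small $\delta_0>0$ arises in this way. By conjugate symmetry, the contour integral in (2.2) equals $2i\operatorname{Im}\Phi(\delta_0)$, which proves the formula. ∎

*Proof of Theorem 2.2.* Since $\nu$ is unique, $M_T(s)\to M(s)$ in $L^1$ along the whole sequence.

Let $f$ be continuous with compact support in $\mathbb R\setminus\{0\}$. By Poisson smoothing, $(x-i)f(x)/x$ is a uniform limit of linear combinations of functions $(x-z)^{-1}$ with $z\notin\mathbb R\cup\{i\}$. By partial fractions, $f$ can then be approximated within $\varepsilon\min(1,|x|)$ by linear combinations of functions $x/(x-z)$ with $z\notin\mathbb R$. Hence $\int f\,d\nu_T\to\int f\,d\nu$ in $L^1$.

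We extend this to $f(x)=x^-$. A neighborhood of zero is controlled by (4.8). For the other end, choose $1<r<(1+p/4)/a$. Theorem 2.1(i) and Karamata's theorem give $E\int(x^-)^r\nu_T(dx)=O(1)$. Therefore

$$\frac{\operatorname{tr}\hat C^-}{N\lambda_N}=\int x^-\nu_T(dx)\longrightarrow\int x^-\nu(dx)\quad\text{in }L^1 .$$

The first assertion follows from (4.7) and Lemma 4.5. If $\kappa_0>0$, the limit is positive by Theorem 2.1(ii), since $\tau(RN)/\tau(N)\to R^{1-a}$. If $\kappa_0=0$, then $\hat C^-=0$.

For random bandwidths, choose $1<\sigma'<\min(\sigma,2)$. Let $K_0$ be the probability density proportional to the convolution of $(1+|\omega|)^{-\sigma'}$ with $(\sin(\pi\omega)/(\pi\omega))^2$. Then $K_0(\omega)\asymp(1+|\omega|)^{-\sigma'}$, and its inverse Fourier transform $W_0$ satisfies Assumption 2.1. Write $\hat C_h^0$ for the estimator based on $W_0$.

Given $\varepsilon\in(0,1)$, for all $u$ close enough to one we have

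$$|uK(u\omega)-K(\omega)|\le\varepsilon K_0(\omega)\quad\text{for all }\omega.$$

The function $uK(u\,\cdot)$ is the Fourier transform of $W(\cdot/u)$, and weights with nonnegative Fourier transform give nonnegative operators. With probability tending to one, therefore,

$$\hat C_h-\varepsilon\hat C_h^0\preceq\hat C_{\hat h}\preceq\hat C_h+\varepsilon\hat C_h^0 .$$

Apply the first assertion to $(W+tW_0)/(1+t)$. It shows that $\operatorname{tr}(\hat C_h+t\hat C_h^0)^-/\tau(N)$ has a finite nonrandom limit for each $t\in(-1,1)$. By (4.3), this limit is convex in $t$, and hence continuous at zero. Use the monotonicity of $\operatorname{tr}S^-$ and let $\varepsilon\to0$. ∎

**Lemma 4.6.** *For trace class $S\succeq0$, as $\|S-C\|_2\to0$,*

$$q_\alpha(S)=q_\alpha(C)+\operatorname{tr}S-\operatorname{tr}C+O(\|S-C\|_2).$$

*Proof.* The variable $\sum_j\mu_j(\xi_j^2-1)$ has characteristic function $\prod_j(1-2it\mu_j)^{-1/2}e^{-it\mu_j}$. Its logarithmic derivative in $\mu_j\ge0$ has modulus at most $2t^2\mu_j$.

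By the Hoffman–Wielandt inequality, the ordered eigenvalue sequences of $S$ and $C$ are within $\|S-C\|_2$ in $\ell^2$. Interpolate linearly between them. If $\|S-C\|_2\le\lambda_5/2$, the two characteristic functions differ by at most

$$ct^2(1+\lambda_5^2t^2)^{-5/4}\|S-C\|_2 .$$

By Fourier inversion, the distribution functions of the centered variables differ by at most $c\|S-C\|_2$. Since $\sum\lambda_j\xi_j^2$ has a continuous positive density on $(0,\infty)$, their quantiles differ by $O(\|S-C\|_2)$. Adding back the means proves the lemma. ∎

*Proof of Theorem 2.3.* Put $Z=\hat C-C$. Lemmas 4.1(iii) and 4.2 give

$$E\|FZF^*\|_2+E|\operatorname{tr}(FZF^*)|\le c\,d_F\rho_T .\tag{4.14}$$

Take $F=I$. Since $\|\hat C^-\|_2=o_P(N^{-1/2})$ and $\operatorname{tr}\hat C^+=\operatorname{tr}\hat C+\operatorname{tr}\hat C^-$, Lemma 4.6 gives the expansion of $q_\alpha(\hat C^+)$.

With probability tending to one, $\operatorname{tr}\hat C>0$. On this event $\hat C-\tilde C\preceq\vartheta I$, with equality on the range of $\tilde C$. Thus every $S\succeq0$ with $\operatorname{tr}S=\operatorname{tr}\hat C$ satisfies $\operatorname{tr}\{(\hat C-\tilde C)(S-\tilde C)\}\le0$, and consequently

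$$\|\tilde C-\hat C\|_2\le\|S-\hat C\|_2 .$$

Fix $k$ with $\tau(k)\le1$, and take

$$S=C+P_kZP_k+k^{-1}\operatorname{tr}(P_k^\perp ZP_k^\perp)P_k .$$

This operator has the same trace as $\hat C$, and is nonnegative with probability tending to one. Apply (4.14) with $F=P_k+\tau(k)^{-1/2}P_k^\perp$ and with $F=P_k^\perp$ to get

$$E\|S-\hat C\|_2\le2E\|P_k^\perp Z\|_2+E|\operatorname{tr}(P_k^\perp ZP_k^\perp)|\le c\,\tau(k)^{1/2}\rho_T .$$

As $k$ can be arbitrarily large, $\|\tilde C-\hat C\|_2=o_P(\rho_T)$. The assertion for $q_\alpha(\tilde C)$ now follows from Lemma 4.6, (4.14) and $\operatorname{tr}\tilde C=\operatorname{tr}\hat C$. ∎

## References

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 817–858.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18, 425–442.

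Berkes, I., Horváth, L. and Rice, G. (2016). On the asymptotic normality of kernel estimators of the long run covariance of functional time series. *J. Multivariate Anal.* 144, 150–175.

Bronski, J. C. (2003). Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. *J. Theoret. Probab.* 16, 87–100.

Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52, 2879–2912.

Deitmar, B. (2024). Marchenko–Pastur laws for Daniell smoothed periodograms. arXiv:2408.14618.

Fan, Z. and Johnstone, I. M. (2019). Eigenvalue distributions of variance components estimators in high-dimensional random effects models. *Ann. Statist.* 47, 2855–2886.

Gajek, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.* 14, 1612–1618.

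Gatheral, J., Jaisson, T. and Rosenbaum, M. (2018). Volatility is rough. *Quant. Finance* 18, 933–949.

Glad, I. K., Hjort, N. L. and Ushakov, N. G. (2003). Correction of density estimators that are not densities. *Scand. J. Statist.* 30, 415–427.

Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Statist.* 38, 1845–1884.

Horváth, L., Kokoszka, P. and Reeder, R. (2013). Estimation of the mean of functional time series and a two-sample problem. *J. R. Stat. Soc. Ser. B* 75, 103–122.

Horváth, L., Rice, G. and Whipple, S. (2016). Adaptive bandwidth selection in the long run covariance estimator of functional time series. *Comput. Statist. Data Anal.* 100, 676–693.

Junge, M. and Xu, Q. (2008). Noncommutative Burkholder/Rosenthal inequalities II: applications. *Israel J. Math.* 167, 227–282.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1, 457–483.

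Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55, 703–708.

Panaretos, V. M. and Tavakoli, S. (2013). Fourier analysis of stationary time series in function space. *Ann. Statist.* 41, 568–603.

Politis, D. N. (2011). Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. *Econometric Theory* 27, 703–744.

Rice, G. and Shang, H. L. (2017). A plug-in bandwidth selection procedure for long-run covariance estimation with stationary functional time series. *J. Time Series Anal.* 38, 591–609. arXiv:1604.02724.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 175–192.

Smolin, J. A., Gambetta, J. M. and Smith, G. (2012). Efficient method for computing the maximum-likelihood quantum state from measurements with additive Gaussian noise. *Phys. Rev. Lett.* 108, 070502.

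Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Zhu, T. and Politis, D. N. (2020). Higher-order accurate spectral density estimation of functional time series. *J. Time Series Anal.* 41, 3–20. arXiv:1812.03240.
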